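# THE COST OF ANALYTICITY IN UNCONSTRAINED METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Kuhn-Tucker conditions of a $C^\infty$ problem can be written as $C^\infty$ equations with one solution for each Kuhn-Tucker pair. We show that analytic equations behave very differently. Take any system, in any number of unknowns, from whose solutions the projection onto the nonnegative orthant of $R^m$ can be recovered. If the equations and the recovery map are jointly analytic in the unknowns and the data, and the solutions used stay bounded, then for some data there are at least $2^m$ solutions. Polynomial systems obey this bound without the boundedness assumption, and one of them attains it. In the Denjoy-Carleman scale of smoothness, the least number of solutions jumps from $1$ to $2^m$ exactly at quasianalyticity.

A related congruence applies to strictly convex programs at a failure of strict complementarity. An analytic penalty function with a strict local minimizer there, or an analytic iteration with an asymptotically stable fixed point there, has spurious stationary or fixed points for arbitrarily close data. We also determine, within a factor of four, the degree needed to replace $m$ sign constraints by polynomial equations in $N$ added variables.

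&nbsp;

Our subject is the family of problems

$$\text{minimize } f(x)-px \quad\text{subject to}\quad g(x)\le r, \tag{1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable and $d=(p,r)$ is the vector of data. With $h=g(x)-r$, the Kuhn-Tucker conditions are

$$\nabla f(x)+\nabla g(x)u=p,\qquad uh=0,\quad h\le0,\quad u\ge0. \tag{2}$$

A solution $(x,u)$ is a Kuhn-Tucker pair, and $x$ is a stationary point. Constraint $j$ is *weakly active* if $u_j=h_j=0$. A stationary point is *regular* if the active gradients are linearly independent and no constraint is weakly active.

Mangasarian [15, theorem 4] showed that for $\alpha>0$ and any odd increasing bijection $\theta$ of $R$, the substitution $u_j=\theta(y_j)$ makes (2) equivalent to

$$\nabla f(x)+\sum_j\theta(\alpha h_j+y_j)_+\nabla g_j(x)=p,\qquad \theta(|\alpha h_j+y_j|)+\theta(\alpha h_j)-\theta(y_j)=0 . \tag{3}$$

His aim was a globally differentiable system whose Jacobian is nonsingular at regular points satisfying second order sufficiency. The choice of $\theta$ can smooth the kinks in (3), but it leaves the formulas defined by cases. Cases can be avoided by putting $u_j=h_j+s_j^2$:

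$$\nabla f(x)+\sum_j(h_j+s_j^2)\nabla g_j(x)=p,\qquad h_j(h_j+s_j^2)=0. \tag{4}$$

This too is equivalent to (2). It has the same nonsingularity property, because near a regular point it is the classical system of [10] in other coordinates. However, it represents each regular point $2^m$ times.

We ask how smooth a reformulation can be before such duplication becomes unavoidable. To cover all constructions, let a *problem* be any map from data $d$ to solution sets $S(d)\subset R^n$. For (1), $S(d)$ is the set of stationary points. A *reformulation* is a system

$$H(z,d)=0,\qquad x=X(z,d),\qquad z\in R^N, \tag{5}$$

with any number of equations and unknowns. A solution $z$ of $H(z,d)=0$ is a *copy* of the point $X(z,d)$, and it is *spurious* if that point is not in $S(d)$. The reformulation is *complete* if every point of every $S(d)$ has a copy. It is *exact* if it is complete and has no spurious solutions.

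Smoothness of (5) always means joint smoothness of $H$ and $X$ in $(z,d)$. When $f$ and $g$ are analytic, every analytic formula in the objective, the constraints and their derivatives is analytic in this sense.

Our main results are theorems 4, 6 and 8. For analytic systems with bounded copies, the factor $2^m$ in (4) cannot be reduced without losing exactness, whatever $f$ and $g$ may be. For projection onto the orthant, admitting spurious solutions does not reduce the worst-case total. Theorem 8 gives corresponding statements for topological degree and Euler characteristic, which also apply to infinite solution sets.

Spurious solutions are well known for particular constructions, such as squared variables [8] and mirror descent [6]. Levin, Kileel and Boumal [13] prove an obstruction for smooth changes of variables in the objective. The form (5) is much more general, and (3) shows that differentiability alone is no obstruction to it.

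The closest mathematical antecedents are Sullivan's parity theorem for analytic sets [20] and the congruences modulo powers of two for algebraic sets in [7,16]. For polynomial maps, counting congruences like ours follow from the representation of counts by sums of signs [18] and the theory of fans [2]. The device of counting orthants after a resolution of singularities also comes from this literature. We prove a local version for quasianalytic functions. To our knowledge, its consequences below for optimization are new.

Throughout, $\mathcal C$ is a *quasianalytic class* in the sense of [5]. It consists of algebras of $C^\infty$ functions that contain the polynomials and are closed under composition, differentiation, local inversion of maps, and division by a coordinate when the function vanishes on its hyperplane. In addition, a function with zero Taylor series at a point vanishes near that point. The real analytic functions are the main example. "Polynomial in $z$" will mean polynomial in $z$ with coefficients of class $\mathcal C$ in the other variables.

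We use resolution of singularities in the following form [4; 5, section 5]. Let $\varphi$ be of class $\mathcal C$ and not identically zero near a point of a $\mathcal C$-manifold. The point has a neighborhood $W_0$ and a finite sequence of blowings-up $W_l\to\dots\to W_0$ such that the pull-back of $\varphi$ to $W_l$ is locally, in suitable coordinates, a monomial times a nonvanishing function. The centers $C_j\subset W_j$ are closed submanifolds of positive codimension lying over $\{\varphi=0\}$. Each blowing-up is proper and is a diffeomorphism away from its center, whose preimage is locally the zero set of one function of class $\mathcal C$.

Call a sequence of positive vectors $t^\nu\in R^k$, $k\ge1$, *independent* if $t^\nu\to0$ and

$$\Big|\sum_i\lambda_i\log t_i^\nu\Big|\to\infty\quad\text{for every nonzero integer vector }\lambda .$$

Subsequences remain independent. So does the sequence obtained by appending any positive component smaller than the $\nu$-th power of $\min_i t_i^\nu$. We may therefore append components one after another, each as small as we please, and the admissible choices for a block of components form a nonempty open set.

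A *cluster point* of sets $E_\nu$ is a limit of points of $E_\nu$ along a subsequence of indices. For $\sigma\in\{-1,1\}^k$, we write $\sigma t$ for the componentwise product. The vector of ones is $\mathbf 1$.

**1. Lemma.** *Let $F,w,c_1,\dots,c_k$ be of class $\mathcal C$ on a $\mathcal C$-manifold $W$. Let $t^\nu$ be independent, and suppose that the sets*

$$E_\nu=\{F=0,\ w\ne0,\ |c_i|=t_i^\nu\ \text{ for all } i\}$$

*are finite. Then their cluster points form a locally finite set. For every compact $A\subset W$ with no cluster point on its boundary,*

$$\sum_{E_\nu\cap A}\operatorname{sign}w\equiv0\pmod{2^k}\quad\text{for all large }\nu .$$

*Proof.* The conclusion has three permanence properties.

- It is local on $W$, since for large $\nu$ the points of $E_\nu\cap A$ lie near the cluster points in $A$.
- It is preserved by finite disjoint unions of families of sets.
- It passes from sets $E_\nu'$ to their images under a proper map $\pi$ that is injective on each $E_\nu'$ and preserves the signs. Indeed, the cluster points of the images are the images of the cluster points, and one may sum over $\pi^{-1}(A)$.

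We use induction on $\ell=\dim W$ and work near one point. If $\ell=0$, that point is not in $E_\nu$ for large $\nu$. For $\ell>0$ there are two cases.

(a) Suppose $F$ is not identically zero near the point. Resolve $F$, using the same letters for functions and their pull-backs. Each point of $E_\nu\cap W_0$ lifts uniquely until it first meets a center $C_j$, or else it lifts uniquely to $W_l$. This partitions $E_\nu\cap W_0$ into finitely many pieces.

Locally on $W_j$, let $v=0$ describe the preimages of the earlier centers. The piece stopping in $C_j$ has the form considered in the lemma, on the manifold $C_j$ and with $wv^2$ in place of $w$. The induction hypothesis applies to it.

The piece reaching $W_l$ lies locally in a union of coordinate hyperplanes $s_i=0$. Split it according to the least $i$ with $s_i=0$, and apply the induction hypothesis on that hyperplane with weight $wv^2(s_1\cdots s_{i-1})^2$. The permanence properties complete this case.

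(b) Suppose $F$ vanishes near the point. If $\varphi=wc_1\cdots c_k$ also vanishes there, the sets $E_\nu$ are locally empty. Otherwise resolve $\varphi$. The sets $E_\nu$ lift bijectively, so it suffices to work near a cluster point in $W_l$.

In suitable coordinates $s$ centered at that point,

$$w=e_0(s)s^{b},\qquad c_i=e_i(s)s^{a_i},$$

where the $e_i$ do not vanish. To see this, note that by unique factorization the Taylor series of each factor of $\varphi$ is a monomial times a unit. A function whose series is divisible by $s_j$ vanishes on $s_j=0$ by quasianalyticity, and so can be divided by $s_j$.

The integer vectors $a_i$ are linearly independent. Otherwise some $\sum\lambda_i\log|c_i|$, with $\lambda\ne0$ integral, would be bounded near the cluster point, contrary to independence. Let $Q$ be the matrix with rows $a_i$, and let $Q'$ be a right inverse. Replacing $s_j$ by $s_j\prod_i|e_i|^{Q'_{ji}}$ is a smooth local change of coordinates that preserves their signs. In the new coordinates, $|c_i|=|s^{a_i}|$.

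The map $c$ has rank $k$ wherever its components are nonzero. Since the $E_\nu$ are finite, it follows that $\ell=k$. In a small cube centered at the origin, $E_\nu$ is therefore given by

$$\log|s|=Q^{-1}\log t^\nu .$$

Each row of $Q^{-1}$ is rational and nonzero, so independence excludes every cluster point in the cube except the origin. Moreover, $E_\nu$ either misses the cube or meets it in the $2^k$ points obtained from one point by changing signs. The sum of $\operatorname{sign}w$ over these points is $0$ or $\pm2^k$. QED

**2. Lemma.** *Let $F(z,c)$ be of class $\mathcal C$ on $R^N\times R^k$, let $t^\nu$ be independent, and put $Y_\nu=\{(z,\sigma):F(z,\sigma t^\nu)=0\}$.*

*(a) Suppose the $Y_\nu$ are finite. If they lie in one bounded set, or $F$ is polynomial in $z$, then $2^k$ divides $|Y_\nu|$ for large $\nu$.*

*(b) Suppose the $Y_\nu$ are nonempty. If they all meet one bounded set, or $F$ is polynomial in $z$, then $|Y_\nu|\ge2^k$ for large $\nu$.*

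*Proof.* (a) The bounded case is lemma 1 with $w=1$. If $F$ has degree at most $D$ in $z$, append $\rho_\nu$ so small that $\rho_\nu\|z\|\le1$ on $Y_\nu$. Apply the bounded case to $\rho^DF(y/\rho,c)$, with parameters $(c,\rho)$. It shows that $2^{k+1}$ divides $2|Y_\nu|$.

(b) Otherwise pass to a subsequence with $0<|Y_\nu|<2^k$. In the polynomial case this contradicts (a). In the other case, pass to a further subsequence on which points of $Y_\nu$ converge. Lemma 1, applied to a small ball about the corresponding limit in $(z,c)$-space, gives a contradiction. QED

We next isolate the feature of inequalities to which these lemmas apply. A *corner of order $k$* of a problem consists of affine maps $d(c)$ and $x(c)$ on $R^k$, and an independent sequence $t^\nu$, such that

$$x(\sigma t^\nu)\in S(d(\sigma t^\nu))\iff\sigma=\mathbf 1 .$$

**3. Lemma.** *(a) If (1) has, for the data $d^0$, a Kuhn-Tucker pair with $k\ge1$ weakly active constraints, then it has a corner of order $k$ with $d(0)=d^0$. In particular, (1) has a corner of order $m$ for every $f$ and $g$.*

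*(b) Let a closed convex set $K$ have nonempty faces $K_0\subsetneq\dots\subsetneq K_k$. Then the problem of projecting $d$ onto $K$ has a corner of order $k$. So does the membership problem $S(d)=\{d\}\cap K$.*

*Proof.* (a) Let $(\bar x,\bar u)$ be the pair. Put $x(c)=\bar x$ and add the components of $c$ to the right sides of the weakly active constraints. If $c>0$, the pair still satisfies (2). If some component is negative, $\bar x$ is infeasible. Any independent sequence will therefore do. For the last assertion take any $\bar x$, with $\bar u=0$ and $d^0=(\nabla f(\bar x),g(\bar x))$.

(b) Choose $v_0\in K_0$ and $v_i\in K_i\setminus K_{i-1}$, and put

$$d(c)=x(c)=v_0+\sum_ic_i(v_i-v_0).$$

In both problems, $x(c)\in S(d(c))$ means $x(c)\in K$. This holds for $c=t>0$ when $\sum t_i\le1$. For such $t$, let

$$y=x(t_1,\dots,t_{j-1},-t_j,0,\dots,0),\qquad y'=x(t_1,\dots,t_{j-1},0,\dots,0).$$

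Then

$$\frac{y+t_jv_j}{1+t_j}=\frac{y'+t_jv_0}{1+t_j}\in K_{j-1}.$$

Since $K_{j-1}$ is a face not containing $v_j$, the point $y$ is outside $K$. As $K$ is closed, it stays outside when the later coordinates are given sufficiently small values of either sign. Choosing $t_1^\nu,\dots,t_k^\nu$ successively small enough now gives the corner. QED

Given a corner and a reformulation, let $Z_\nu$ be the set of copies of $x(t^\nu)$ for the data $d(t^\nu)$.

**4. Theorem.** *Consider an exact reformulation of class $\mathcal C$ of a problem with a corner of order $k$.*

*(a) If the $Z_\nu$ all meet one bounded set, then $|Z_\nu|\ge2^k$ for large $\nu$.*

*(b) If the $Z_\nu$ are finite and lie in one bounded set, then $2^k$ divides $|Z_\nu|$ for large $\nu$.*

*If $H$ and $X$ are polynomial in $z$, both boundedness assumptions may be omitted.*

*Proof.* Put

$$F(z,c)=\|H(z,d(c))\|^2+\|X(z,d(c))-x(c)\|^2. \tag{6}$$

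For $\sigma\ne\mathbf 1$, a zero of $F(\cdot,\sigma t^\nu)$ would be spurious. Hence $Y_\nu=Z_\nu\times\{\mathbf 1\}$, which is nonempty by completeness. Apply lemma 2. QED

For (1) the bound $2^m$ is attained by (4). For projection of a symmetric $m\times m$ matrix $D$ onto the positive semidefinite cone, lemma 3(b) again gives $2^m$. This is attained at nonsingular $D$ by the exact system $(LL^T)^2=D^2$, $X=(D+LL^T)/2$, with $L$ lower triangular.

If we also impose the nonsingularity sought in [15], the duplication occurs at every regular point, however far the data are from degeneracy.

**5. Corollary.** *Let $f$ be strictly convex and $g$ convex. Consider an exact reformulation of (1) of class $\mathcal C$ with $N$ equations. Suppose that $\nabla_zH$ is nonsingular at all copies of regular points, and that these copies stay bounded when $(x,u,d)$ stays bounded. Then the number of copies of every regular point is a positive multiple of $2^m$.*

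*Proof.* Let $\bar x$ be regular with active set $I$. Define $x(c)=\bar x$ and

$$p(c)=\nabla f(\bar x)+\sum_{j\in I}c_j\nabla g_j(\bar x),\qquad r_j(c)=\begin{cases}g_j(\bar x),&j\in I,\\ g_j(\bar x)+c_j,&j\notin I.\end{cases}$$

If no $c_j$ is zero, linear independence shows that $\bar x$ is stationary exactly when $c>0$. So this is a corner of order $m$, and the original data correspond to some $c>0$.

For every $c>0$, the point $\bar x$ is regular and is the only stationary point. All solutions of $H(z,d(c))=0$ are thus copies of it. By boundedness and the implicit function theorem, their number is finite and locally constant, hence constant on the positive orthant. Apply theorem 4(b). QED

We now allow spurious solutions and locate the threshold of smoothness. It suffices to consider

$$\text{minimize }\tfrac12\|x-c\|^2\quad\text{subject to}\quad x\ge0, \tag{7}$$

with data $c\in R^m$ and solution $c_+$. Call a complete reformulation of (7) *admissible* if copies of $c_+$ can be chosen in one bounded set for all $c$ near $0$.

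For a nondecreasing, logarithmically convex sequence $\mu_0=1,\mu_1,\dots$, the Denjoy-Carleman class $\mathcal D_\mu$ consists of the $C^\infty$ functions satisfying, on each compact set, bounds of the form

$$|\partial^\beta\varphi|\le AB^{|\beta|}\,|\beta|!\,\mu_{|\beta|}.$$

It contains the analytic functions and is closed under products and composition. Put

$$\Sigma(\mu)=\sum_j\frac{\mu_j}{(j+1)\mu_{j+1}} .$$

If $\Sigma(\mu)=\infty$, then $\mathcal D_\mu$ is contained in a quasianalytic class. If $\Sigma(\mu)<\infty$, it contains a nonzero function of compact support. These are standard forms of the Denjoy-Carleman theorem; see [5, section 4].

**6. Theorem.** *(a) Consider a complete reformulation of (7) of class $\mathcal C$ that is admissible or polynomial in $z$. For every independent sequence $t^\nu\in R^m$ and all large $\nu$, there is a $\sigma$ such that $H(z,\sigma t^\nu)=0$ has at least $2^m$ solutions.*

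*(b) Let $\kappa$ be the least number such that some admissible reformulation of (7) of class $\mathcal D_\mu$ has at most $\kappa$ solutions for every $c$. Then*

$$\kappa=\begin{cases}1&\text{if }\Sigma(\mu)<\infty,\\ 2^m&\text{if }\Sigma(\mu)=\infty.\end{cases}$$

*Proof.* (a) For $I\subset\{1,\dots,m\}$, let $\Pi_Ic$ be $c$ with the components outside $I$ replaced by zero. Apply lemma 2(b) to

$$F_I(z,c)=\|H(z,c)\|^2+\|X(z,c)-\Pi_Ic\|^2 .$$

Its hypotheses hold because $\Pi_Ic=c_+$ when $c$ is positive exactly on $I$. For large $\nu$ we obtain at least $2^m$ pairs $(z,\sigma)$ for each $I$. Different sets $I$ give different pairs, since $X(z,\sigma t^\nu)$ has support $I$. There are thus at least $4^m$ pairs, and one of the $2^m$ sign vectors occurs in at least $2^m$ of them.

(b) If $\Sigma(\mu)=\infty$, part (a) gives $\kappa\ge2^m$. For (7), the system (4) is polynomial and its solutions are $x=c_+$, $s_j=\pm|c_j|^{1/2}$. So $\kappa=2^m$.

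If $\Sigma(\mu)<\infty$, take a nonzero compactly supported $\chi\in\mathcal D_\mu$ on $R$, translated so that the least point of its support is $0$. Let $\psi''=\chi^2$ with $\psi=0$ on $(-\infty,0]$. Then $\psi\in\mathcal D_\mu$, $\psi'>0$ on $(0,\infty)$, and $\psi$ is unbounded.

Put $\theta(a)=\psi(a)-\psi(-a)$. Since $\theta(a)_+=\psi(a)$ and $\theta(|a|)=\psi(a)+\psi(-a)$, the system (3) for problem (7) is of class $\mathcal D_\mu$. It has exactly one solution, which depends continuously on $c$. QED

For example, with $\mu_j=(\log(j+e))^{bj}$, one solution suffices for every $b>1$, while $2^m$ are needed for $b=1$. Thus the equations (3) achieve a single solution in every Denjoy-Carleman class in which any admissible system can.

Boundedness cannot be omitted for transcendental systems. For $m=1$, the equations

$$z_2^3=z_2,\qquad z_2e^{z_1}=c,\qquad(1-z_2^2)z_1=0,\qquad X=c(1+z_2)/2$$

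are exact and have one solution for every $c$, but $z_1\to-\infty$ as $c$ tends to $0$ through nonzero values.

Counting says little when the solutions form a continuum. The next lemma treats this case by perturbing the equations and regarding the perturbation as further data.

**7. Lemma.** *Let $G(z,c)\in R^N$ and $F(z,c)\ge0$ be of class $\mathcal C$ on $R^N\times R^k$. Let $\Omega\subset R^N$ be bounded and open, let $B\subset\Omega$ be compact, and let $t^\nu$ be independent. Suppose there are $\gamma_\nu>0$ such that, for $z\in\bar\Omega$,*

$$G(z,\sigma t^\nu)=0,\ \ F(z,\sigma t^\nu)\le\gamma_\nu\quad\Longrightarrow\quad\sigma=\mathbf 1,\ \ F(z,t^\nu)=0,\ \ z\in B. \tag{8}$$

*Then for large $\nu$ the Brouwer degree of $G(\cdot,t^\nu)$ on $\Omega_\nu=\{z\in\Omega:F(z,t^\nu)<\gamma_\nu\}$ is divisible by $2^k$.*

*Proof.* By (8) the degree is defined; call it $\Delta_\nu$. Let $B'\subset\Omega$ be a compact neighborhood of $B$. Append to $t^\nu$ a component $\epsilon_\nu$ with $\epsilon_\nu^2<\gamma_\nu$.

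By compactness, for all sufficiently small $\eta\in R^N$, all $\tau\in\{-1,1\}^N$ and all $z\in\bar\Omega$,

$$G(z,\sigma t^\nu)=\tau\eta,\ \ F(z,\sigma t^\nu)\le\gamma_\nu\quad\Longrightarrow\quad\sigma=\mathbf 1,\ \ F(z,t^\nu)\le\epsilon_\nu^2/2,\ \ z\in B'.$$

For small $\eta$ the degree over each $\tau\eta$ also equals $\Delta_\nu$. Append such a positive vector $\eta^\nu$, chosen by Sard's theorem so that all $\tau\eta^\nu$ are regular values of $G(\cdot,t^\nu)$.

Apply lemma 1 on $\Omega\times(-1,1)\times R^k\times R$, with coordinates $(z,\xi,c,\epsilon)$. Use the equation $F-\xi\epsilon^2=0$, the weight $\det\nabla_zG$, and the $k+1+N$ functions $(c,\epsilon,G)$.

Every point of $E_\nu$ has $c=t^\nu$, $z\in B'\cap\Omega_\nu$ and $0\le\xi\le\frac12$. Conversely, each $z\in\Omega_\nu$ with $G(z,t^\nu)=\tau\eta^\nu$ gives two points of $E_\nu$, one for each sign of $\epsilon$. The $E_\nu$ are therefore finite and lie in one compact set, and their total signed count is $2^{N+1}\Delta_\nu$. For large $\nu$ this is divisible by $2^{k+1+N}$. QED

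**8. Theorem.** *Consider a reformulation of class $\mathcal C$ of a problem with a corner of order $k$.*

*(a) Suppose that there are $N$ equations and that each $S(d(t^\nu))$ is a single point. Let $\Omega$ be a bounded open set with no zero of $H(\cdot,d(0))$ on its boundary. If $\Omega$ contains no spurious solution for data near $d(0)$, then the degree of $H(\cdot,d(0))$ on $\Omega$ is divisible by $2^k$.*

*(b) Suppose that the reformulation is exact and analytic, and that the $Z_\nu$ lie in one bounded set. Then for large $\nu$ the Euler characteristic of $Z_\nu$ is divisible by $2^k$. In particular, $Z_\nu$ is not contractible.*

*Proof.* (a) Take $G=H(z,d(c))$ and $F=\|X(z,d(c))-x(c)\|^2$. For large $\nu$, the zeros of $G(\cdot,\sigma t^\nu)$ in $\bar\Omega$ lie in a fixed compact subset of $\Omega$. On these zeros, $F=0$ if $\sigma=\mathbf 1$ and $F>0$ otherwise. So (8) holds for small $\gamma_\nu$. By excision and homotopy invariance, the degree in lemma 7 is that of $H(\cdot,d(0))$ on $\Omega$.

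(b) Take $F$ from (6) and $G=\nabla_zF$. Let $B$ be a closed ball containing all $Z_\nu$, and let $\Omega$ be a larger open ball. An analytic function has finitely many critical values on a compact set, and $F(\cdot,\sigma t^\nu)>0$ for $\sigma\ne\mathbf 1$. Hence (8) holds for small $\gamma_\nu$.

For small $\gamma_\nu$, the set $\{z\in\Omega:F(z,t^\nu)\le\gamma_\nu\}$ is a compact manifold on whose boundary $G$ points outward. By Łojasiewicz's theorem [14], the flow of $-G$ is a deformation retraction of this manifold onto $Z_\nu$. The Poincaré-Hopf theorem identifies the degree in lemma 7 with the Euler characteristic of $Z_\nu$. QED

Part (a) is sharp. For (7), the exact system $a_j^2-b_j^2=c_j$, $2a_jb_j=0$, $x_j=a_j^2$ is a product of $m$ complex squaring maps and has degree $2^m$. The usual unconstrained methods, in contrast, lead to degree $\pm1$.

**9. Corollary.** *Let $f$ be strictly convex and $g$ convex, and let the data $d^0$ have a Kuhn-Tucker pair with a weakly active constraint. Let $X$ and the functions $P,L,T$ below be of class $\mathcal C$. In each of the following cases, (5) has spurious solutions for data arbitrarily close to $d^0$.*

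*(a) $H=\nabla_zP$, and the penalty function $P(\cdot,d^0)$ either is coercive with a bounded set of stationary points, or has a local minimizer that is an isolated stationary point.*

*(b) $H=\nabla_zL$, and the Lagrangian $L(\cdot,d^0)$ is convex-concave with a nonempty bounded set of saddle points.*

*(c) $H=z-T(z,d)$, and the iteration $T(\cdot,d^0)$ has an asymptotically stable fixed point.*

*Proof.* By lemma 3(a) and theorem 8(a), it is enough to find a ball on which $H(\cdot,d^0)$ has odd degree.

In case (a), the gradient has degree $1$ on a large ball or on a small ball about the minimizer, respectively [1].

In case (b), changing the sign of the concave block makes $H(\cdot,d^0)$ monotone. If $z^0$ is a zero, the linear homotopy from this map to $z-z^0$ has no zero on a large sphere. So the original degree is $\pm1$.

In case (c), an asymptotically stable fixed point has index $1$ [11]. QED

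For analytic $P$, every strict local minimizer is an isolated stationary point, because there are only finitely many critical values nearby. The corollary also separates inequalities from equalities. For a strictly convex quadratic objective and independent linear equality constraints, the classical Lagrangian is a polynomial that satisfies (b) and has no spurious stationary point.

For polynomial systems the same perturbation gives a bound that needs no assumption of finiteness, boundedness or nonsingularity.

**10. Theorem.** *Suppose that a problem with a corner of order $k$ has an exact reformulation in which $H$ and $X$ are polynomial in $z\in R^N$, of degree at most $\delta$, where $\delta\ge1$. Then $(2\delta-1)^N\ge2^k$.*

*Proof.* With $F$ from (6), put

$$\Phi(y,c,\rho)=\rho^{2\delta}F(y/\rho,c),\qquad G(y,c,\rho,\epsilon)=\nabla_y\Phi+2\epsilon^2y .$$

Choose $z^\nu\in Z_\nu$ and append to $t^\nu$, in this order:

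- a number $\rho_\nu$ such that $y^\nu=\rho_\nu z^\nu\to0$;
- a number $\epsilon_\nu$ such that $\Phi(y,\sigma t^\nu,\pm\rho_\nu)>\epsilon_\nu^2$ for $\|y\|\le1$ and $\sigma\ne\mathbf 1$;
- a vector $\eta^\nu$ with $\|\eta^\nu\|\le\epsilon_\nu^3$, all of whose sign changes are regular values of all the maps $G(\cdot,\sigma t^\nu,\pm\rho_\nu,\pm\epsilon_\nu)$.

By Bézout's theorem, each of these maps takes each of these values at most $(2\delta-1)^N$ times. We may therefore apply lemma 1 in the variables $(y,\xi,c,\rho,\epsilon)$, with the equation $\Phi=\xi\epsilon^2$, the weight $1$, and the $k+2+N$ functions $(c,\rho,\epsilon,G)$.

Let $a^\nu=\eta^\nu/(2\epsilon_\nu^2)$, and let $\hat y^\nu$ minimize

$$\Phi(y,t^\nu,\rho_\nu)+\epsilon_\nu^2\|y-a^\nu\|^2 .$$

Then $G=\eta^\nu$ at $\hat y^\nu$. The minimum is at most $\epsilon_\nu^2\|y^\nu-a^\nu\|^2$, so $\hat y^\nu\to0$ and $\Phi(\hat y^\nu,t^\nu,\rho_\nu)/\epsilon_\nu^2\to0$. We thus have points of $E_\nu$ converging to the origin.

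For large $\nu$, a small ball about the origin consequently contains at least $2^{k+2+N}$ points of $E_\nu$. All of them have $\sigma=\mathbf 1$, by the choice of $\epsilon_\nu$. Their number is therefore at most $2^{2+N}(2\delta-1)^N$. QED

Motzkin [17] showed that algebraic inequalities can be eliminated with one added variable. Pecker [19] gave a polynomial of degree $2^l$ in that variable, with coefficients polynomial in $x_1,\dots,x_l$, which has a real root exactly when all $x_i\ge0$.

Let $\delta(m,N)$, for $1\le N\le m$, be the least degree in $N$ added variables of polynomial equations whose real solution set projects onto the nonnegative orthant of $R^m$. Applying theorem 10 to the membership problem, and Pecker's polynomial to $N$ groups of inequalities, gives

$$2^{m/N-1}<\delta(m,N)\le2^{\lceil m/N\rceil}.$$

In particular, equations of bounded degree need a number of added variables proportional to $m$.

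We end with the linear complementarity problem

$$x\ge0,\qquad Mx+q\ge0,\qquad x(Mx+q)=0, \tag{9}$$

where $q\in R^m$ is the vector of data and, as in the closing discussion of [15], the principal minors of $M$ are nonzero. For each index set $I$, the *basic point* $x^I(q)$ is defined by $x_i=0$ for $i\notin I$ and $(Mx+q)_i=0$ for $i\in I$. Simply dropping the inequalities in (9) gives the equations $x_i(Mx+q)_i=0$, which every basic point solves. Under the following hypotheses, no analytic system that avoids duplication can exclude even one of these points.

**11. Theorem.** *Consider an analytic reformulation of (9) whose solution sets are finite and stay bounded when $q$ stays bounded. Suppose that every strictly complementary solution of (9) has an odd number of copies, for instance one. Then for every $q$, every basic point $x^I(q)$ has a copy. In particular, there are at least $2^m$ solutions for all $q$ outside finitely many hyperplanes.*

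*Proof.* Fix $I$ and $q$. The linear map taking the data to the basic variables $x_i$ ($i\in I$) and $(Mx+q)_i$ ($i\notin I$) is invertible. Choose $q^0$ for which all basic variables are positive.

For $-1\le\lambda\le2$, let $\omega(\lambda)$ be the number of copies of $x^I$ for the data $q^0+\lambda(q-q^0)$. The corresponding pairs $(z,\lambda)$ form a compact semianalytic set with finite fibers. Hence $\omega$ is constant on each interval between finitely many breakpoints [3].

Lemma 2(a), with $k=1$, shows that $\omega$ has the same parity on the two sides of each breakpoint. It is odd near $\lambda=0$, so it is odd except at finitely many points. Copies thus exist for values of $\lambda$ tending to $1$. By boundedness they have a limit point, which is a copy of $x^I(q)$.

Outside the hyperplanes on which some basic variable vanishes, $x^I(q)$ has support $I$ for every $I$. The $2^m$ basic points are then distinct. QED

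These results concern exact representation by one formula valid for a family of data. They give no lower bound on running time. They do not restrict barrier or smoothing methods in which a parameter tends to zero, or reductions such as [12] in which the polynomial is built for one rational instance and its approximate stationary points are then rounded.
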